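# Gray-Box $\mathcal H_2$ Synthesis under a Shared Noise Budget: Conservatism Bounded by the Width of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gray-box synthesis requires each agent to bound the noise in its own data. We consider a linear network of $M$ agents in which only the total noise energy is bounded. Charging this budget to every agent, or replacing it by one quadratic matrix inequality, can reduce the tolerable energy by a factor approaching $M$, even on a path. We analyze a linear matrix inequality (LMI) with a matrix multiplier for the budget. Compared with exact robust design using a common block-diagonal Lyapunov matrix and neighborhood gains, it loses a factor of at most $36\nu w$, independently of $M$. Here $\nu$ measures the dimension of one agent and $w$ is a treewidth parameter of the neighborhoods. Linear growth in $w$ is unavoidable for this LMI. A version that decomposes over a tree of agents loses at most $4\nu w(1+\log_2M)$.

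**Keywords:** Data-driven robust control, distributed controller synthesis, interconnected systems, robust semidefinite programming, treewidth

## 1. Introduction

A controller designed from noisy data must work for every model that the data and the noise bound allow. In a network, this set depends on whether the noise is bounded agent by agent or only in aggregate. An operator may know how much disturbance energy entered the network during an experiment without knowing where it entered.

Nestor and Teng (2026) synthesize distributed $\mathcal H_2$ controllers from partial models and data, using one noise bound $\bar d_i$ per agent. In their experiments, a centralized design with the pooled bound $\bar d=\sum_i\bar d_i$ tolerates less noise than the distributed design, and they suggest that structured multipliers might help. A sum carries less information than its terms, so the appropriate benchmark is the best design for the pooled bound itself. We therefore ask: *if only the total noise energy is bounded, must tractable synthesis become more conservative as the network grows?*

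### 1.1 Related Work

Without a prescribed interconnection structure, exact data-driven conditions are available for a quadratic matrix bound on the noise (van Waarde et al. (2022)) and for Frobenius-type bounds (Huang et al. (2026)). Berberich et al. (2023) incorporate structure through multipliers, obtaining sufficient conditions.

A shared budget with known structure leads to an LMI that must hold on a Euclidean ball of parameters. The approximation of Ben-Tal et al. (2000) loses, in squared radius, at most the smaller of the number of parameters and the order of the LMI. Both grow linearly with $M$. Khatri and Parrilo (1998) developed related scalings for spherical uncertainty. The LMI used below is a lowest-order matrix sum-of-squares relaxation in the sense of Scherer and Hol (2006). Our contribution is the analysis of its conservatism.

Computing the exact robustness radius includes computing a matrix $2\to4$ norm, which is hard to approximate (Barak et al. (2012)). For a fixed matrix with $q$ rows, Guth et al. (2025) approximate the fourth power of this norm within $q^{1/3}$. That result concerns evaluation of the norm, whereas synthesis needs a condition that is convex in the design variables.

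Our proof borrows the row-plus-column splitting of Lust-Piquard and Pisier (1991) and the adaptive partitions of Birman and Solomyak (1967). Lemma 2 is modeled on inequalities for orthonormal functions such as that of Lieb (1983). The distributed form uses standard Schur complement messages, as in Pakazad et al. (2018).

### 1.2 Main Contributions

We measure conservatism in noise energy, against exact design with a common quadratic Lyapunov function. The shared budget is the only bound on the unknown parameters.

- For block-diagonal Lyapunov matrices and neighborhood gains, the loss is at most $36\nu w$ (Theorem 3). The proof applies to any robust LMI over a ball whose coefficients fit a tree decomposition with small bags.
- With $q$ unknown scalars, the loss is also at most $\sqrt{8q}$, even for dense Lyapunov matrices and gains (Theorem 3).
- For structured designs, a tree-decomposed LMI loses at most $4\nu w(1+\log_2M)$ (Theorem 4).
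- Per-agent and pooled multipliers can lose a factor approaching $M$ on a path. On grids, both bounds of Theorem 3 are attained up to constants. On general graphs, no polynomial-time test has constant loss under the Exponential Time Hypothesis (Section 4).

### 1.3 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\dagger$ for the pseudoinverse, and $e_j$ for a standard basis vector. A square matrix is *supported on* an index set $J$ if it vanishes outside $J\times J$. Matrices indexed by $J$ are padded with zeros when added to larger ones.

## 2. Problem Formulation

Agent $i\in\{1,\dots,M\}$ has a neighborhood $\mathcal N_i\ni i$ and the gray-box dynamics

$$
\begin{aligned}
x_i^+&=A'_{\mathcal N_i}x_{\mathcal N_i}+B'_iu_i+B_{w,i}\Delta_iz_i+B_{d,i}d_i,\\
z_i&=C_{z,\mathcal N_i}x_{\mathcal N_i}+D_{z,i}u_i,\qquad
y_i=C_{y,\mathcal N_i}x_{\mathcal N_i}+D_{y,i}u_i,
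\end{aligned}\tag{1}
$$

where $x_i\in\mathbb R^{n_i}$ and $y_i\in\mathbb R^{p_i}$. Only the matrices $\Delta_i$ are unknown. Recorded transitions, not necessarily from one trajectory, give known matrices $M_i,Z_i$ with

$$M_i=B_{w,i}\Delta_iZ_i+B_{d,i}D_i,$$

where $D_i$ holds the unknown disturbance samples.

**Assumption 1.** Each $Z_i$ has full row rank and each $B_{d,i}$ has full column rank. Moreover, $B_{w,i}=B_{d,i}F_i$ with $F_i$ of full column rank.

**Assumption 2.** The disturbances satisfy $\sum_i\|D_i\|_F^2\le\bar d$. No further bound on $D_i$ or $\Delta_i$ is given.

Agent $i$ can compute the least-squares estimate $\hat\Delta_i=F_i^\dagger B_{d,i}^\dagger M_iZ_i^\dagger$ and its residual energy $\hat d_i$. Orthogonality of the residual gives

$$\|D_i\|_F^2=\hat d_i+\big\|(F_i^\top F_i)^{1/2}(\Delta_i-\hat\Delta_i)(Z_iZ_i^\top)^{1/2}\big\|_F^2.$$

Collect the entries of the matrices in the last norm, over all agents, into $\delta\in\mathbb R^q$. The consistent models are exactly those with

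$$|\delta|^2\le\rho^2:=\bar d-\sum_i\hat d_i.$$

Write the global system as $x^+=A(\delta)x+B(\delta)u+B_dd$, with $y=C_yx+D_yu$, and define

$$
L(\delta)=\begin{bmatrix}E&A(\delta)E+B(\delta)Y&0\\ *&E&*\\0&C_yE+D_yY&I\end{bmatrix}
=L_0+\sum_{k=1}^q\delta_kL_k,
$$

where $*$ denotes blocks given by symmetry. The *exact problem at radius $\rho$* is to minimize $\operatorname{trace}\Phi$ subject to

$$L(\delta)\succ0\quad\text{for all }|\delta|\le\rho,\tag{2a}$$

$$\begin{bmatrix}\Phi&B_d^\top\\B_d&E\end{bmatrix}\succ0.\tag{2b}$$

These are the standard $\mathcal H_2$ conditions with Lyapunov matrix $E^{-1}$. The gain $K=YE^{-1}$ stabilizes every consistent model, with squared $\mathcal H_2$ norm below $\operatorname{trace}\Phi$. All $L_k$ are affine in $(E,Y)$, and $\operatorname{rank}L_k\le2$ for $k\ge1$.

A design is *structured* if $E$ and $\Phi$ are block-diagonal and $Y_{ij}=0$ for $j\notin\mathcal N_i$. This is the structure used by Nestor and Teng (2026). Agent $i$ owns $2n_i+p_i$ indices of $L$, and we set $\nu=\max_i(2n_i+p_i)$. For a structured design, $L_0$ is a sum of one term per agent. Agent $i$'s term and the matrices $L_k$ of its parameters are supported on the indices owned by $\mathcal N_i$.

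**Definition 1.** A *tree decomposition* is a tree whose nodes carry sets of agents, called bags. Each $\mathcal N_i$ must lie in some bag, and the bags containing any given agent must form a subtree. The *width* $w$ is the smallest possible size of the largest bag.

If the undirected coupling graph has treewidth $\tau$, then $w\le(\tau+1)\max_i|\mathcal N_i|$. Thus $w$ is bounded on paths, rings and radial networks of bounded degree.

**Definition 2.** A sufficient condition for (2) has *loss at most* $\kappa^2\ge1$ if every design satisfying (2) at radius $\kappa\rho$ satisfies that condition at radius $\rho$.

Since $\kappa^2\rho^2\le\kappa^2\bar d-\sum_i\hat d_i$, such a condition certifies, for budget $\bar d$, every $\mathcal H_2$ bound that the exact problem attains for budget $\kappa^2\bar d$.

**Remark 1.** Prior norm bounds on $\Delta_i$ only shrink the consistent set, so our certificates remain valid when such bounds are known. Our loss estimates concern the set defined by Assumption 2 alone.

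## 3. Main Results

### 3.1 A Matrix Multiplier for the Shared Budget

Introduce square matrices $\Psi_1,\dots,\Psi_q$, not necessarily symmetric, and stack them vertically into $\Psi$. We replace (2a) by

$$
\Psi_k+\Psi_k^\top=L_k\quad(k=1,\dots,q),\qquad
\begin{bmatrix}L_0&2\rho\Psi^\top\\2\rho\Psi&I_q\otimes L_0\end{bmatrix}\succ0.\tag{3}
$$

This is an LMI of polynomial size in $(E,Y,\Psi)$. Its inequality is equivalent to $L_0\succ0$ together with

$$4\rho^2\sum_k\Psi_k^\top L_0^{-1}\Psi_k\prec L_0.\tag{4}$$

It corresponds to the multiplier $L_0/(2\rho^2)$ for the constraint $\rho^2-|\delta|^2\ge0$. We prove sufficiency in a stronger form that is needed in Section 4.

**Lemma 1.** *Suppose (3) holds, and let $T_1,\dots,T_q$ be symmetric matrices with $\sum_kT_k^2\preceq\rho^2I$. Then $L_0\otimes I+\sum_kL_k\otimes T_k\succ0$. In particular, (2a) holds.*

**Proof.** Put $\hat\Psi_k=L_0^{-1/2}\Psi_kL_0^{-1/2}$. The matrix $W=\sum_k\hat\Psi_k\otimes T_k$ is the block row with entries $I\otimes T_k$ times the block column with entries $\hat\Psi_k\otimes I$. By (4),

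$$\|W\|\le\rho\,\Big\|\sum_k\hat\Psi_k^\top\hat\Psi_k\Big\|^{1/2}<\tfrac12.$$

Hence $I+W+W^\top\succ0$, which is congruent to the claimed inequality. Taking $T_k=\delta_k$ gives (2a). ∎

### 3.2 Conservatism Independent of the Network Size

Fix a design with $L_0\succ0$, and define

$$H_k=L_0^{-1/2}L_kL_0^{-1/2},\qquad h=\max_{|\delta|\le1}\Big\|\sum_k\delta_kH_k\Big\|^2.$$

Because the ball is symmetric, (2a) holds at radius $\kappa\rho$ if and only if $\kappa^2\rho^2h<1$. Maximizing $\sum_k\delta_kx^\top H_ky$ over the unit ball also gives

$$\sum_k(x^\top H_ky)^2\le h\,|x|^2|y|^2.\tag{5}$$

Summing (5) over all pairs from $r$ orthonormal vectors gives the bound $hr^2$. The key step is to replace it by a bound linear in $r$.

**Lemma 2.** *Let $\Pi$ be an orthogonal projector of rank $r$, and put $\Sigma(\Pi)=\sum_k\|\Pi H_k\Pi\|_F^2$. Then $\Sigma(\Pi)\le\sqrt{2q}\,hr$. If the design is structured, then also*

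$$\Sigma(\Pi)\le18\nu w\,hr.$$

**Proof.** We have just seen that $\Sigma(\Pi)\le hr^2$. Since $\operatorname{rank}H_k\le2$ and $\|H_k\|^2\le h$, we also have $\Sigma(\Pi)\le2qh$. The geometric mean of these bounds proves the first claim.

For the second, take a tree decomposition of width $w$ and replace each agent by its indices. Every bag then has at most $s=\nu w$ elements. After duplicating bags, we may root the tree so that each node has at most two children. Assign each parameter $k$ to one node whose bag supports $L_k$.

Call a connected set $c$ of tree nodes a *cluster*. Let $J_c$ be the union of its bags, let $I_c$ contain the indices that occur in no bag outside $c$, and put $\partial c=J_c\setminus I_c$. Let $Q_c$ and $P_c$ be the orthogonal projectors onto

$$\operatorname{span}\{L_0^{-1/2}e_j:j\in J_c\}\quad\text{and}\quad\operatorname{span}\{L_0^{1/2}e_j:j\in I_c\},$$

respectively. Define the weight

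$$\omega(c)=\operatorname{trace}(\Pi P_c)+|\partial c|.$$

*Step 1: one cluster.* For $j\in I_c$, the vector $L_0e_j$ vanishes outside $J_c$. Hence $L_0^{1/2}e_j=L_0^{-1/2}L_0e_j$ lies in the range of $Q_c$. It follows that $Q_c-P_c$ is a projector of rank $|\partial c|$, so $\operatorname{trace}(\Pi Q_c)\le\omega(c)$.

If $k$ is assigned to $c$, then $H_k=Q_cH_kQ_c$. For an orthonormal basis $v_1,\dots,v_r$ of the range of $\Pi$, inequality (5) therefore gives

$$
\sum_{k\text{ assigned to }c}\|\Pi H_k\Pi\|_F^2
\le h\sum_{a,b}|Q_cv_a|^2|Q_cv_b|^2\le h\,\omega(c)^2.\tag{6}
$$

*Step 2: properties of the weight.* A single node has weight at most $|I_c|+|\partial c|\le s$. If $c,c'$ are disjoint, then indices in $I_c$ and $I_{c'}$ share no bag. The corresponding entries of $L_0$ vanish, so $P_cP_{c'}=0$.

Suppose in addition that $c\cup c'$ is a cluster, and let $g=|I_{c\cup c'}\setminus(I_c\cup I_{c'})|$. Then $P_{c\cup c'}-P_c-P_{c'}$ is a projector of rank $g$, and

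$$g+|\partial(c\cup c')|=|J_{c\cup c'}\setminus(I_c\cup I_{c'})|\le|\partial c|+|\partial c'|.$$

Consequently,

$$\omega(c\cup c')\le\omega(c)+\omega(c').\tag{7}$$

Now partition the tree into $m$ clusters. Each index in $\partial c$ belongs to both bags of some tree edge leaving $c$. There are $m-1$ edges between clusters, each incident to two clusters. Together with the orthogonality of the $P_c$, this gives

$$\sum_c\omega(c)\le r+2s(m-1).\tag{8}$$

*Step 3: a partition adapted to $\Pi$.* Process the nodes from the leaves to the root. Merge each node with the still open clusters of its children, and close the result if its weight exceeds $4s$. Close the root's cluster in any case.

By (7), every cluster has weight at most $s+4s+4s=9s$. All clusters except possibly the root's have weight above $4s$. Thus (8) implies $4s(m-1)\le r+2s(m-1)$, that is, $2s(m-1)\le r$. Using (8) again gives $\sum_c\omega(c)\le2r$. Summing (6) over the clusters yields

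$$\Sigma(\Pi)\le h\sum_c\omega(c)^2\le18s\,hr.\qquad∎$$

**Theorem 3.** *Under Assumptions 1 and 2, conditions (2b) and (3) have loss at most $\sqrt{8q}$. For structured designs, they have loss at most*

$$\min\{36\nu w,\ \sqrt{8q}\}.$$

**Proof.** Let $\theta$ be the applicable constant in Lemma 2, so that $\Sigma(\Pi)\le\theta h\operatorname{rank}\Pi$. Put $\kappa^2=2\theta$, and suppose the design satisfies (2) at radius $\kappa\rho$. Define

$$\lambda=\inf\Big\{\Big\|\sum_k\hat\Psi_k^\top\hat\Psi_k\Big\|:\ \hat\Psi_k+\hat\Psi_k^\top=H_k\text{ for all }k\Big\}.$$

The norm equals the maximum of $\sum_k\operatorname{trace}(\hat\Psi_kS\hat\Psi_k^\top)$ over the compact convex set of $S\succeq0$ with $\operatorname{trace}S=1$. This expression is convex in $\hat\Psi$ and linear in $S$. By Sion's minimax theorem, we may therefore bound $\lambda$ by choosing $\hat\Psi$ separately for each $S$.

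Work in an eigenbasis of $S$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Take $\hat\Psi_k$ to be the strictly upper triangular part of $H_k$ plus half its diagonal. Let $\Pi_t$ project onto the eigenvectors with $\sigma_a>t$. Then

$$
\begin{aligned}
\sum_k\operatorname{trace}(\hat\Psi_kS\hat\Psi_k^\top)
&\le\frac12\sum_k\sum_{a,b}(H_k)_{ab}^2\min\{\sigma_a,\sigma_b\}\\
&=\frac12\int_0^\infty\Sigma(\Pi_t)\,dt
\le\frac{\theta h}2\int_0^\infty\operatorname{rank}\Pi_t\,dt=\frac{\theta h}2.
\end{aligned}
$$

Hence $4\rho^2\lambda\le\kappa^2\rho^2h<1$, and some admissible $\hat\Psi$ satisfies $4\rho^2\sum_k\hat\Psi_k^\top\hat\Psi_k\prec I$. The matrices $\Psi_k=L_0^{1/2}\hat\Psi_kL_0^{1/2}$ satisfy (3). The variables $E,Y,\Phi$ are unchanged. ∎

The tree decomposition appears only in the proof and is not needed to write down (3).

**Remark 2.** Nonsymmetric $\Psi_k$ are essential to the argument. Take $L_0=I$ and $L_k=e_0e_k^\top+e_ke_0^\top$, which fit bags of size two and have exact radius one. The symmetric choice $\Psi_k=L_k/2$ requires $\rho^2<1/q$. The choice $\Psi_k=e_0e_k^\top$ requires only $\rho^2<1/4$.

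### 3.3 Distributed Optimization Formulation

The matrices $\Psi_k$ in (3) are dense. For structured designs we now replace them by small ones, at the cost of a logarithmic factor.

Join two agents whenever they share a neighborhood. Every set of agents has a separator of size at most $w$ in this graph whose removal leaves components of at most half the size. Arrange the separator as a chain and recursively attach the components below it. This standard construction (Bodlaender et al. (1995)) gives a rooted tree on the agents. Each $\mathcal N_i$ lies on a path from the root, and every such path has at most

$$d\le w(1+\log_2M)$$

agents. Give node $t$ the bag $J_t$ of indices owned by $t$ and its ancestors.

Assign each agent's term of $L_0$, and its parameters, to a node whose bag covers its neighborhood. A duplicate leaf may be added for this purpose, so that the agent keeps its own data. We obtain $L_0=\sum_tL^t$ with $L^t$ supported on $J_t$.

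The new variables are:

- for each parameter $k$ assigned to $t$, a matrix $\Psi_k$ supported on $J_t$ with $\Psi_k+\Psi_k^\top=L_k$, these being stacked into $\Psi^t$;
- for each ordered pair of adjacent nodes, a symmetric $X_{tt'}$ supported on $J_t\cap J_{t'}$;
- for each non-root node, a symmetric $R_t$ supported on its parent's bag, with $R_{\rm root}=0$.

Put $\Gamma_t=L^t+\sum_{t'\sim t}X_{t't}$. On its own index set, node $t$ imposes

$$\Gamma_t-X_{t't}-X_{tt'}\succeq0\quad\text{for all }t'\sim t,\tag{9a}$$

$$
\begin{bmatrix}L^t-R_t+\sum_{t'\text{ child of }t}R_{t'}&2\rho(\Psi^t)^\top\\2\rho\Psi^t&I\otimes\Gamma_t\end{bmatrix}\succ0.\tag{9b}
$$

If $t$ has no parameters, only the upper-left block of (9b) is present.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For structured designs, (2b) and (9) imply (2) and have loss at most $4\nu w(1+\log_2M)$. They use $O(M+q)$ auxiliary matrices, each of order at most $\nu w(1+\log_2M)$.*

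**Proof.** *Sufficiency.* Summing the Schur complements of (9b) cancels the $R_t$ and gives

$$L_0\succ4\rho^2\sum_t\sum_{k\text{ assigned to }t}\Psi_k^\top\Gamma_t^{-1}\Psi_k.$$

Fix $t$ and sum (9a) over all edges directed toward $t$. The sum telescopes to $L_0-\Gamma_t\succeq0$. At nodes with parameters we have $\Gamma_t\succ0$ on $J_t$, so $(L_0^{-1})_{J_tJ_t}\preceq\Gamma_t^{-1}$. This proves (4), and Lemma 1 applies.

*Choice of $\Psi_k$.* Suppose (2) holds at radius $2\sqrt{\nu d}\,\rho$, so that $4\nu d\rho^2h<1$. In the rooted tree of agents, replace each agent by a chain of its indices. Every nonzero off-diagonal entry of $L_0$ then joins an index to one of its ancestors.

Cholesky elimination from the leaves gives $L_0=U^\top U$, where $U_{ab}\ne0$ only if $b$ equals $a$ or is an ancestor of $a$. The inverse has the same pattern. Since $J_t$ is closed under taking ancestors, congruence by $U$ or $U^{-1}$ preserves support on $J_t$. The matrices $\tilde H_k=U^{-\top}L_kU^{-1}$ satisfy (5), because they differ from the $H_k$ by a common orthogonal change of basis.

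Set $(\hat\Psi_k)_{ab}=(\tilde H_k)_{ab}$ if $b$ is a strict descendant of $a$. Use half the diagonal of $\tilde H_k$, and zeros elsewhere. Each $\tilde H_k$ is supported on a chain, so $\hat\Psi_k+\hat\Psi_k^\top=\tilde H_k$.

Given a vector $z$, let $z^a$ agree with $z$ on the strict descendants of $a$, equal $z_a/2$ at $a$, and vanish elsewhere. By (5),

$$\sum_k|\hat\Psi_kz|^2=\sum_a\sum_k(e_a^\top\tilde H_kz^a)^2\le h\sum_a|z^a|^2\le h\nu d\,|z|^2.$$

Thus the matrices $\Psi_k=U^\top\hat\Psi_kU$ have the required supports and satisfy (4).

*Choice of messages.* For an edge $(t,t')$, sum the quadratic forms $L^u$ over the nodes $u$ on $t$'s side. Define $X_{tt'}$ by minimizing this sum over the indices that occur only on that side. The minimum exists, because the eliminated block is a principal submatrix of $L_0$.

The form $\Gamma_t-X_{t't}$ results from minimizing the same sum over a subset of those indices, so (9a) holds. Likewise, $\Gamma_t$ is the Schur complement of $L_0$ onto $J_t$. Hence $\Gamma_t^{-1}=(L_0^{-1})_{J_tJ_t}$.

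Finally, put $W^t=L^t-4\rho^2\sum_{k\text{ assigned to }t}\Psi_k^\top\Gamma_t^{-1}\Psi_k$. By (4), $\sum_t(W^t-\epsilon I_{J_t})\succ0$ for small $\epsilon>0$. Apply the same minimization to these terms, and let $R_t$ be the message from $t$ to its parent. Then

$$W^t-R_t+\sum_{t'\text{ child of }t}R_{t'}\succeq\epsilon I_{J_t},$$

which gives (9b). The counts and orders follow from the construction. ∎

The objective and (2b) separate over agents, and the bags containing any given agent form a subtree. With local copies of the $E_i$, the problem thus has the edge-consensus form used for ADMM by Nestor and Teng (2026). Tree edges need not be physical links, so messages may have to be relayed. Computing $\rho$ also takes one network-wide sum.

## 4. Analytical Examples

In all examples, $B_d=I$, $y=x$, and each agent has one unknown scalar with true value zero. The data are noise-free transitions from the standard basis vectors. Hence $\delta$ lists the unknown scalars and $\rho^2=\bar d$. We take $B=0$. Giving each agent an additional decoupled, actuated state changes none of the arguments.

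The first two examples have the form

$$A(\delta)=A_0-\epsilon I+\Delta(\delta),\qquad A_0=I-\Lambda/6,$$

where $\Delta(\delta)$ is linear and $\Lambda$ is the Laplacian of a graph of maximum degree at most three. The spectrum of $A_0$ lies in $[0,1]$. Let the columns of $V$ be an orthonormal basis of $\ker\Lambda$, and suppose

$$\|V^\top\Delta(\delta)V\|\le|\delta|/\beta.\tag{10}$$

For fixed $\varrho<\beta$, first-order perturbation of the largest eigenvalue of $A_0^2$ gives

$$\|A(\delta)\|^2\le1-2\epsilon(1-\varrho/\beta)+O(\epsilon^2),\tag{11}$$

uniformly over $|\delta|\le\epsilon\varrho$. For small $\epsilon$, the structured exact problem is therefore feasible at radius $\epsilon\varrho$, with $E$ a small multiple of $I$.

**Proposition 5.** *For every $1\le c<M$, there are a path network with $\nu=3$, $w\le3$ and a budget $\bar d$ with the following properties. The structured exact problem is feasible for budget $c\bar d$. No controller stabilizes all models (1) whose stacked disturbance matrix satisfies $DD^\top\preceq\bar dI$.*

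**Proof.** Take the path Laplacian, $\Delta(\delta)=\operatorname{diag}(\delta)$, and $\bar d=\epsilon^2$. Then $V=\mathbf1/\sqrt M$, so (10) holds with $\beta=\sqrt M$. Feasibility follows from (11). The model $\Delta=\epsilon I$ has $D=-\epsilon I$ and system matrix $A_0$, which has an uncontrollable eigenvalue at one. ∎

The same model satisfies every per-agent bound $D_iD_i^\top\le\bar d$. Per-agent multipliers, the pooled multiplier and all their sums therefore fail, whatever Lyapunov matrix is used. Keeping the Frobenius bound but dropping the structure also fails, through the model $\Delta=\epsilon\mathbf1\mathbf1^\top/M$. By Theorem 3, the loss of (3) on these networks is bounded independently of $M$.

**Proposition 6.** *Let $\ell\ge2$ and $1\le c<(\ell+1)/2$. There is an $\ell\times\ell$ grid network, with $\nu=6$, $w\le3\ell$ and $q=\ell^2$, for which (3) is infeasible at some budget $\bar d$ although the structured exact problem is feasible at $c\bar d$.*

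**Proof.** Agent $(a,b)$ has two states, $\xi_{ab}$ and $\eta_{ab}$. The graph defining $\Lambda$ joins $\xi_{ab}$ to $\xi_{a,b+1}$, $\eta_{ab}$ to $\eta_{a+1,b}$, and $\xi_{aa}$ to $\eta_{aa}$. It has $\ell$ components, each with $2\ell$ states. The uncertainty adds $\delta_{ab}\eta_{ab}$ to $\xi_{ab}^+$. Bags of three consecutive grid rows show that $w\le3\ell$.

Take the normalized component indicators as the columns of $V$. Then $V^\top\Delta(\delta)V=[\delta_{ab}]/(2\ell)$, so (10) holds with $\beta=2\ell$. Choose $\varrho$ with

$$\sqrt c\,\varrho<2\ell<\varrho\sqrt{(\ell+1)/2},$$

and put $\rho=\epsilon\varrho$. By (11), the exact problem is feasible at radius $\sqrt c\,\rho$ for small $\epsilon$.

Suppose that (3) is feasible at radius $\rho$. The symmetric $\ell\times\ell$ matrices

$$T_{ab}=\rho\,\frac{e_ae_b^\top+e_be_a^\top}{\sqrt{2\ell+2}}$$

satisfy $\sum_{a,b}T_{ab}^2=\rho^2I$. By Lemma 1, $E^{-1}\otimes I$ is then a strict Lyapunov matrix for

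$$\hat A=(A_0-\epsilon I)\otimes I+\sum_{a,b}e_{\xi_{ab}}e_{\eta_{ab}}^\top\otimes T_{ab}.$$

The matrix $(\hat A-A_0\otimes I)/\epsilon$ does not depend on $\epsilon$. Its compression by $V\otimes I$ has the eigenvector $\sum_ae_a\otimes e_a$, with eigenvalue

$$\mu=-1+\frac{\varrho}{2\ell}\sqrt{\frac{\ell+1}2}>0.$$

The eigenvalue one of $A_0\otimes I$ is semisimple, so $\hat A$ has an eigenvalue $1+\mu\epsilon+o(\epsilon)$. For small $\epsilon$, this contradicts stability. ∎

The worst-case loss of (3) on these grids is thus at least $\max\{w/6,\sqrt q/2\}$, matching both bounds of Theorem 3 up to constants.

For the last result, let $\|F\|_{2\to4}=\max_{|x|=1}\|Fx\|_4$. Barak et al. (2012) proved that, under the Exponential Time Hypothesis, this norm has no polynomial-time constant-factor approximation.

**Proposition 7.** *Under the Exponential Time Hypothesis, no sufficient condition for (2) whose feasibility is decidable in polynomial time has constant loss on all graphs, even for scalar agents and structured designs.*

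**Proof.** Given a nonzero rational matrix $F$, put $\alpha=\max_{a,b}F_{ab}^2$ and $G=FF^\top+\alpha I$. By duality,

$$g:=\|G^{1/2}\|_{2\to4}^2=\max_{\|v\|_{4/3}\le1}v^\top Gv,$$

which lies between $\|F\|_{2\to4}^2$ and $2\|F\|_{2\to4}^2$.

On the complete graph, take $A(\delta)=I-\alpha G^{-1}+\operatorname{diag}(\delta)$. Since $\max_{|\delta|\le\rho}\sum_i\delta_ix_i^2=\rho\|x\|_4^2$, we have $A(\delta)\prec I$ on the whole ball if and only if $\rho<\alpha/g$. In that case, symmetry of the ball and $\alpha G^{-1}\preceq I$ also give

$$A(\delta)\succeq\operatorname{diag}(\delta)\succ-\alpha G^{-1}\succeq-I.$$

As $A(\delta)$ is symmetric, the exact problem is feasible precisely when $\rho<\alpha/g$, and then $E$ can be a multiple of $I$. Bisection with a constant-loss test would approximate $\|F\|_{2\to4}$ within a constant factor. ∎

## 5. Conclusion

When only the total noise energy is bounded, structured gray-box $\mathcal H_2$ synthesis admits an LMI whose conservatism is bounded in terms of the network width and the agent dimension alone. For this LMI, linear dependence on the width is sharp. We have not optimized the constants or compared the conditions numerically, and per-agent multipliers may be better on individual instances. Open questions are whether the logarithm in the distributed formulation can be removed, and whether similar guarantees hold when the shared budget is combined with prior norm bounds.
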